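# Optimal remainders in oracle inequalities for spherical deconvolution

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G07, 62C20, 62G20

*Keywords:* Density deconvolution; Dictionary; Oracle inequalities; Minimax lower bounds; Lyapunov equation; Needlets

**Abstract.** We study the smallest possible remainder in oracle inequalities with leading constant one, for bounded densities in the spherical convolution model. For any injective convolution operator $A$ and any finite-dimensional linear model with projector $P$, the optimal remainder in expectation is, for large sample size $N$ and up to absolute constants, $N^{-1}\int_0^\infty\|Pe^{-tA^*A}P\|_{\rm HS}^2\,dt$. This can be finite when the variance terms used by dictionary methods are infinite. For models made of polynomials we also determine the optimal remainder in deviation. Expectation and deviation may differ polynomially: in an example with Laplace noise the optimal orders are $N^{-1}$ and $N^{-4/5}$. Finally, we consider $K$ separated needlets of one level, and rotations about an axis by a uniform angle of badly approximable range. For large $N$ and sparsity at most of order $\sqrt K$, the remainder of Pham Ngoc and Rivoirard is then optimal in deviation, and we find the exact order of the gain from a slightly larger leading constant.

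## 1. Introduction

In the spherical convolution model, the data are

$$Z_i=\varepsilon_iX_i,\qquad i=1,\dots,N,$$

where the $X_i$ have an unknown density $f$ on $\mathbb S^2$, the $\varepsilon_i$ are random rotations with a known common law, and all these variables are independent. The density of $Z_i$ is $Af$, where $Af(x)=\mathbb E f(\varepsilon_1^{-1}x)$. Our aim is to find how small the remainder of an oracle inequality can be in this model, whatever the estimator.

Healy, Hendriks and Kim [7] estimated $f$ with spherical harmonics, Kim and Koo [11] proved minimax lower bounds over Sobolev classes, and Kerkyacharian et al. [10] used needlets. Pham Ngoc and Rivoirard [18] replaced the single system by a dictionary $(\varphi_k)_{k\le K}$. Under a coherence assumption, their Lasso competes with $s$-sparse combinations of the $\varphi_k$, with leading constant one and remainder of order $s\|\eta\|_{\ell_\infty}^2$, where $\eta$ is the vector of weights. For densities bounded above and below, the main term of this remainder has order

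$$\frac{s\log K}{N}\,\max_k\sigma^2(\varphi_k),\qquad \sigma^2(\varphi)=\|(A^*)^{-1}\varphi\|^2. \tag{1}$$

The failure probability is a negative power of $K$.

The competitors in [18] are subject to a data-dependent $\ell_1$ constraint. Inequalities without this constraint, which are the ones we study, were proved for general inverse problems by Pensky [17] and by Abramovich, De Canditiis and Pensky [1]. Their remainders involve $\sum_{k\in J}\sigma^2(\varphi_k)$, where $J$ is the support of the competitor. Both papers judge optimality by comparison with the unbiased projection estimator on the best model. Exact oracle inequalities within families of linear estimators are given in [5,6]. Without noise, the projection estimator does attain the optimal rate of linear aggregation [19,21]. With noise, finiteness of $\sigma^2(\varphi)$ is necessary for regular $\sqrt N$-consistent estimation of $\langle f,\varphi\rangle$ [23].

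It is therefore natural to expect that $\sigma^2(\varphi)$ is the price of an atom. In expectation this is false. With $H=A^*A$,

$$\sigma^2(\varphi)=\int_0^\infty\langle e^{-tH}\varphi,\varphi\rangle\,dt,\qquad\text{whereas the price is}\qquad V(\varphi)=\int_0^\infty\langle e^{-tH}\varphi,\varphi\rangle^2\,dt .$$

Theorem 1 proves this for every injective noise and extends it to every finite-dimensional model. The upper bound holds for all $N$, and the lower bound for large $N$. For ordinary smooth noise, $V(\varphi)<\infty$ requires only half the regularity that $\sigma^2(\varphi)<\infty$ does.

In deviation, $\sigma^2$ reappears. Theorem 2 gives the optimal remainder for polynomial models, and it depends on the worst direction of the model rather than on the sum over its directions. Some particular estimators are known to be optimal in expectation and suboptimal in deviation [2,15], but in those works another estimator repairs the defect. Here the gap is polynomial in $N$ and no estimator closes it. To our knowledge, the two formulas and this separation are new.

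Theorem 3 treats an unknown support, for needlets and the type of noise simulated in [18]. Under the restrictions stated there, (1) cannot be improved with leading constant one, but it can be divided by a factor of order $\tau\sqrt K/s$, whenever this exceeds one, with a leading constant $1+\tau$.

Section 2 defines the optimal remainders and our estimator. Section 3 contains the results for general noise, and Section 4 those for rotations about an axis. Proofs are in the Appendix.

## 2. Optimal remainders and an estimate of the density $f$

### 2.1. Preliminaries

Functions are real-valued and $\mathbb S^2$ carries the uniform probability measure. We write $\|\cdot\|$ for the $\mathbb L_2$ norm and $\mathbb L_2^0$ for the functions of mean zero. The space $\mathcal P_D$ consists of the polynomials of degree at most $D$ and mean zero. By the addition formula,

$$\|p\|_\infty\le(D+1)\|p\|,\qquad p\in\mathcal P_D. \tag{2}$$

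The operator $A$ is a contraction of $\mathbb L_2$ and of $\mathbb L_\infty$. It fixes constants and preserves the spherical harmonics of each degree. **Throughout, $A$ is assumed injective.** The law of $\varepsilon_1$ need not have a density.

Thus $\mathbb L_2^0$ has an orthonormal basis $(e_i)$ of spherical harmonics with $He_i=h_ie_i$ and $0<h_i\le1$. The functions $e_i'=Ae_i/\sqrt{h_i}$ form another orthonormal basis. We set $\Lambda_D=\max\{1/h_i:e_i\in\mathcal P_D\}$.

Since the mean of $f$ is known, we approximate $f$ by $1+g$ with $g\in\Sigma$, where $\Sigma$ is a finite union of finite-dimensional subspaces of $\mathbb L_2^0$. A single such subspace $S\neq\{0\}$ is called a *model*. Given unit vectors $\varphi_1,\dots,\varphi_K$ of $\mathbb L_2^0$, the set $\Sigma_s$ consists of the combinations of at most $s$ of them. For $\tau\ge0$, put

$$\mathcal E^\tau(\hat f,f)=\|\hat f-f\|^2-(1+\tau)\min_{g\in\Sigma}\|f-1-g\|^2 .$$

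**Definition 1.** Let $\mathcal F$ be the set of densities bounded by 2. The optimal remainders in expectation and in deviation are

$$R^\tau_N(\Sigma)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,\mathcal E^\tau(\hat f,f),$$

$$R^\tau_{N,\delta}(\Sigma)=\inf\Big\{r:\ \sup_{f\in\mathcal F}\mathbb P\big(\mathcal E^\tau(\hat f,f)>r\big)\le\delta\text{ for some }\hat f\Big\},$$

where $\hat f$ ranges over all $\mathbb L_2$-valued estimators. We omit $\tau$ when $\tau=0$.

Both quantities increase with $\Sigma$. The second is a minimax quantile in the sense of [13], for a loss that may be negative.

Let $P$ be the orthogonal projector onto a model $S$, and let $P_{ij}=\langle Pe_j,e_i\rangle$. We define, with values in $(0,\infty]$,

$$V(S)=\int_0^\infty\|Pe^{-tH}P\|_{\rm HS}^2\,dt=\sum_{i,j}\frac{P_{ij}^2}{h_i+h_j},\qquad \sigma^2(S)=\sup_{g\in S,\ \|g\|=1}\sum_i\frac{\langle g,e_i\rangle^2}{h_i}. \tag{3}$$

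For $S=\mathbb R\varphi$ these are $V(\varphi)$ and $\sigma^2(\varphi)$. At $f=1$, the unbiased projection estimator has variance $W(S)/N$, where $W(S)=\sum_iP_{ii}/h_i$. Since $4/(h_i+h_j)\le 1/h_i+1/h_j$, we always have $2V(S)\le W(S)$.

### 2.2. The estimator

Let $T$ be a Hilbert–Schmidt operator on $\mathbb L_2^0$, with kernel $T(x,z)$. We call $T$ *admissible* for $S$ if

$$\Phi_T(y):=2\langle TAy,y\rangle-\|Py\|^2\ge0\qquad\text{for all }y\in\mathbb L_2^0.$$

In that case $\langle(I-P+TA)y,y\rangle\ge\|y\|^2/2$. By the Lax–Milgram theorem, $G=(I-P+TA)^{-1}$ exists and $\|G\|\le2$.

**Definition 2.** For an admissible $T$, set

$$\hat f_T=1+G\hat T,\qquad \hat T=\frac1N\sum_{i=1}^NT(\cdot,Z_i).$$

The following inequality is the source of our upper bounds for a single model.

**Proposition 1.** *Let $f$ be a bounded density. Put $\zeta=\hat T-\mathbb E\hat T$, $r=f-\hat f_T$ and $r_0=\mathbb Er$. Then $\|r-r_0\|\le2\|\zeta\|$ and, for $\Sigma=S$,*

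$$\mathcal E(\hat f_T,f)\le-\Phi_T(r)-2\langle r_0,\zeta\rangle+4\|\zeta\|^2. \tag{4}$$

So we need an admissible operator of small Hilbert–Schmidt norm. If $V(S)<\infty$, define $T_0$ by

$$\langle T_0e_j',e_i\rangle=\frac{P_{ij}\sqrt{h_j}}{h_i+h_j}.$$

The matrix of $T_0A$ in the basis $(e_i)$ is $P_{ij}h_j/(h_i+h_j)$. Symmetrizing in $(i,j)$ gives

$$\Phi_{T_0}=0,\qquad\|T_0\|_{\rm HS}^2=V(S)/2. \tag{5}$$

When $S\subset\mathcal P_D$, we have $T_0=\Pi A^*$, where $\Pi=\int_0^\infty e^{-tH}Pe^{-tH}dt$ solves the Lyapunov equation $\Pi H+H\Pi=P$.

If $S$ is invariant under $H$, then $\hat f_{T_0}$ is the projection estimator. In general it takes values outside $1+S$. It estimates the projection of $f$ with a bias, and it pays for this bias by recovering part of $f$ outside the model.

## 3. Oracle inequalities and lower bounds for general noise

### 3.1. A single model

**Theorem 1.** *Let $S$ be a model.*

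(i) *If $V(S)<\infty$, then for every $N\ge1$ and every bounded density $f$,*

$$\mathbb E\|\hat f_{T_0}-f\|^2\le\min_{g\in S}\|f-1-g\|^2+\frac{2\|f\|_\infty V(S)}N .$$

*In particular $NR_N(S)\le4V(S)$.*

(ii) *Whether $V(S)$ is finite or not, $\liminf_{N\to\infty}NR_N(S)\ge V(S)/4$. If $S\subset\mathcal P_D$, then $NR_N(S)\ge V(S)/4$ for all $N\ge(D+1)^2\Lambda_D\dim S$.*

These bounds hold for each pair $(A,S)$, and not only for a worst one. Without noise, $V(S)=\frac12\dim S$ and we recover the classical rate of linear aggregation.

The term $\langle r_0,\zeta\rangle$ in (4) is centered, but its fluctuations can be large. To control them we modify $T_0$ so that $\Phi_T$ is sufficiently positive, in the spirit of mixed $H_2/H_\infty$ filtering [3].

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $S\subset\mathcal P_D$ be a model, let $0<\delta\le1/8$, and let $N\ge(D+1)^2\Lambda_D\,(\dim S+\log(2/\delta))$. Then*

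$$c\Big(V(S)+\sigma^2(S)\log\frac1\delta\Big)\le NR_{N,\delta}(S)\le C\Big(V(S)+\sigma^2(S)\log\frac1\delta\Big).$$

*The upper bound is attained by an estimator $\hat f_T$ that does not depend on $\delta$. For an arbitrary model, the lower bound holds for $\liminf_N NR_{N,\delta}(S)$.*

Hence $W(S)$, on which the benchmark of [1] is built, governs neither optimal remainder.

### 3.2. Consequences for dictionaries

**Corollary 1.** *Consider any dictionary and any $1\le s\le K$.*

(i) *$R_N(\Sigma_s)=O(1/N)$ if and only if $V(\varphi_k)<\infty$ for every $k$.*

(ii) *For $0<\delta\le1/8$,*

$$\liminf_{N\to\infty}NR_{N,\delta}(\Sigma_s)\ge\frac1{25}\max_k\sigma^2(\varphi_k)\log\frac1\delta .$$

*If the dictionary lies in $\mathcal P_D$, the bound holds for each $N\ge(D+1)^2\Lambda_D\log(1/\delta)$.*

Take for $\delta$ a negative power of $K$. Part (ii) then says that only the factor $s$ in (1) can possibly be improved, for any noise and any dictionary.

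This factor can disappear entirely. Consider the rotational Laplace noise of [7], for which $A=(I-\Delta)^{-1}$. Take

$$\varphi_k=\sqrt{1-1/K}\;Y_k+K^{-1/2}\,Y_k',$$

where $(Y_k)$ and $(Y_k')$ are orthonormal harmonics of degrees $K$ and $l>K$. Let $h,h'$ be the corresponding eigenvalues of $H$, with $l$ so large that $h'\le h/K^2$. The span $S$ of this orthonormal dictionary satisfies

$$\sigma^2(S)=\sigma^2(\varphi_1)\ge\frac1{Kh'},\qquad V(S)=KV(\varphi_1)\le\frac Kh+\frac1{2Kh'}\le2\sigma^2(\varphi_1).$$

By Theorem 2, for large $N$, we have $NR_{N,\delta}(\Sigma_s)\le C\sigma^2(\varphi_1)\log(1/\delta)$ for all $s\le K$. Section 4 gives a case where the factor $s$ is needed.

The next result compares $V$ and $\sigma^2$ for ordinary smooth noise.

**Proposition 2.** (i) *Let $\nu>0$, and assume that $h_i\asymp l^{-2\nu}$ when $e_i$ has degree $l$. Let $\mu_j$ be the squared norm of the part of a unit vector $\varphi$ of degrees $2^j\le l<2^{j+1}$. Then*

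$$\sigma^2(\varphi)\asymp\sum_j4^{j\nu}\mu_j,\qquad V(\varphi)\asymp\sum_j4^{j\nu}\mu_j^2 .$$

(ii) *Let $A=(I-\Delta)^{-1}$ and $S=\mathbb R\varphi$ with $\varphi(x)=\sqrt3\,(2|x_3|-1)$. For fixed $0<\delta\le1/8$, as $N\to\infty$,*

$$R_N(S)\asymp N^{-1},\qquad R_{N,\delta}(S)\asymp N^{-4/5}.$$

By (i), the weights of [17,18] require atoms in the Besov space $B^{\nu}_{2,2}$. The exact condition for an expected remainder of order $1/N$ is that the atoms belong to $B^{\nu/2}_{2,4}$.

Part (ii) also shows that one must leave the span of the dictionary. An estimator with values in $1+S$ has $\mathcal E\ge0$. By Markov's inequality, its maximal expected remainder is at least $\delta R_{N,\delta}(S)\asymp N^{-4/5}$.

## 4. Needlets and rotations about a fixed axis

In the simulations of [18], $\varepsilon_i$ is a rotation about the vertical axis by an angle uniform on $[0,\alpha]$. We write $\alpha=2\pi\omega$ with $0<\omega<1$, and $|\cdot|_{\mathbb Z}$ for the distance to the nearest integer.

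**Assumption 1.** The number $\omega$ is badly approximable: for some $c_\omega>0$, $|m\omega|_{\mathbb Z}\ge c_\omega/m$ for all $m\ge1$.

This is the usual assumption in boxcar deconvolution on the circle [8,9], and it holds for a dense set of angles. It excludes the particular angles of [18], which are rational multiples of $\pi$ and for which $A$ is not injective.

Let $b\ge0$ be a nonzero smooth function supported in $[1/2,2]$. The normalized needlet of scale $L$ and center $x$ is

$$\psi_x(y)=Z_L^{-1/2}\sum_lb(l/L)(2l+1)P_l(x\cdot y),\qquad Z_L=\sum_lb(l/L)^2(2l+1)\asymp L^2,$$

where $P_l$ is the Legendre polynomial. Write $\langle\psi_x,\psi_y\rangle=\Gamma(d(x,y))$, where $d$ is the geodesic distance. The localization theorem of Narcowich, Petrushev and Ward [16], applied to $b^2$, gives

$$|\Gamma(d)|\le C(1+Ld)^{-4},\qquad 0\le d\le\pi. \tag{6}$$

Our dictionary is $(\psi_x)_{x\in\mathcal X}$, where $\mathcal X$ is any maximal $\rho/L$-separated subset of $\mathbb S^2$. Thus $K\asymp L^2$. By (6), the off-diagonal entries in each row of the Gram matrix have absolute sum at most $C\rho^{-4}$. We fix $\rho\geq1$ so that this is at most $1/4$. The Gram matrix then has its spectrum in $[3/4,5/4]$, and the coherence assumption of [18, Theorem 2] holds for all $s\le K/2$.

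**Theorem 3.** *Suppose Assumption 1 holds. Fix $\kappa>0$ and let $\delta=K^{-\kappa}$. All constants below depend only on $b,\rho,\omega,\kappa$. Let $L\ge L_0$ and $N\ge C_0L^6\log L$.*

(i) *We have $\max_{x\in\mathcal X}\sigma^2(\psi_x)\asymp L^3$. If $|x_3|\le1/2$, then*

$$NR_N(\mathbb R\psi_x)\asymp L^2\log K,\qquad NR_{N,\delta}(\mathbb R\psi_x)\asymp L^3\log K.$$

(ii) *There is $\tau_0>0$ such that the following holds for $1\le s\le L$ and $0\le\tau\le\tau_0$. With $n=\min(L,s/\tau)$, and $n=L$ if $\tau=0$,*

$$NR^\tau_{N,\delta}(\Sigma_s)\asymp s\,n\,L^2\log K,$$

$$c\,s\,n\,L^2\log(2+s)\le NR^\tau_N(\Sigma_s)\le C\,s\,n\,L^2\log K .$$

For $\tau=0$, the optimal remainder in deviation is $sL^3\log K/N$, which is exactly the order of (1). The exponent 3 corresponds to the degree of ill-posedness $3/2$ found in [8].

For fixed $0<\tau\le\tau_0$, the optimal remainder is $s^2L^2\log K/N$. So leading constant one costs a factor $\sqrt K/s$, and once it is given up the rate is quadratic in the sparsity.

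In expectation, competing with the best single needlet costs at least $L^3/N$, against $L^2\log K/N$ for a given needlet. Not knowing the support thus costs a power of $K$, instead of the usual logarithm.

Three limitations should be noted. The two bounds in expectation match when $s$ is at least a positive power of $K$, and otherwise differ by at most a logarithm. The estimator in (ii) uses exhaustive search. We also have no formula for $R_N(\Sigma_s)$ valid for every noise.

## Appendix

Write $\nu_N(p)=N^{-1}\sum_ip(Z_i)-\mathbb Ep(Z_1)$. Let $f\in\mathcal F$, and let $\mathcal G\subset\mathcal P_D$ consist of functions of norm at most $R$. Talagrand's inequality [14, Chapter 5] and (2) show that, with probability at least $1-e^{-z}$,

$$\sup_{p\in\mathcal G}\nu_N(p)\le2\,\mathbb E\sup_{p\in\mathcal G}\nu_N(p)+CR\Big(\sqrt{\frac zN}+\frac{(D+1)z}N\Big). \tag{7}$$

For a single function, the expectation vanishes and this is Bernstein's inequality.

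### A.1. Proof of Proposition 1

Put $u=f-1$, $\hat u=\hat f_T-1$ and $M=TA$. Then $\mathbb E\hat T=Mu$ and $\hat u=G(Mu+\zeta)$. Hence $r=r_0-G\zeta$, which gives the first claim.

Let $w=(I-P)\hat u$. The equation $(I-P+M)\hat u=Mu+\zeta$ reads $w=Mr+\zeta$. Since $(I-P)u=(I-P)r+w$ and $w\perp S$,

$$\|(I-P)u\|^2=\|r\|^2-\|Pr\|^2+2\langle r,w\rangle+\|w\|^2=\|r\|^2+\Phi_T(r)+2\langle r,\zeta\rangle+\|w\|^2 .$$

Therefore $\mathcal E\le-\Phi_T(r)-2\langle r_0,\zeta\rangle+2\langle G\zeta,\zeta\rangle$, and $\|G\|\le2$ gives (4). $\square$

### A.2. Two lemmas for the lower bounds

We use densities $f_u=1+u/\sqrt N$, where

$$u\in\mathbb L_2^0,\qquad\|u\|_\infty\le\sqrt N/2. \tag{8}$$

They belong to $\mathcal F$ and satisfy $Af_u\ge1/2$. Let $[u]^2=\|u\|^2-\min_{g\in\Sigma}\|u-g\|^2$, so that $[u]=\|Pu\|$ when $\Sigma=S$. Given an estimator, write $\hat v=\sqrt N(\hat f-1)$. Expanding the square gives

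$$N\mathcal E^\tau(\hat f,f_u)\ge\|\hat v\|^2-2\langle\hat v,u\rangle+[u]^2-\tau\|u\|^2. \tag{9}$$

Suppose $u$ is drawn from a prior, and let $\bar u=\mathbb E(u\mid Z)$, where $Z=(Z_1,\dots,Z_N)$. Since $\|\hat v\|^2-2\langle\hat v,\bar u\rangle\ge-\|\bar u\|^2$,

$$N\mathcal E^\tau(\hat f,f_u)\ge[u]^2-\tau\|u\|^2-\|\bar u\|^2-2\langle\hat v,u-\bar u\rangle. \tag{10}$$

The last term is centered given $Z$. Hence

$$NR_N^\tau(\Sigma)\ge\mathbb E\big([u]^2-\tau\|u\|^2\big)-\mathbb E\|\bar u\|^2. \tag{11}$$

**Lemma 1.** *Let $0<\delta\le1/8$. If $u$ satisfies (8) and $\|Au\|^2\le\frac1{25}\log(1/\delta)$, then $NR^\tau_{N,\delta}(\Sigma)\ge[u]^2-\tau\|u\|^2$.*

**Proof.** Let $\mathbb P_\pm$ be the laws of $Z$ under $f_{\pm u}$. Bounding the Kullback divergence of one observation by its $\chi^2$ divergence gives $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le8\|Au\|^2$. By the Bretagnolle–Huber inequality [22, Lemma 2.6], every event $E$ satisfies

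$$\mathbb P_+(E^c)+\mathbb P_-(E)\ge\tfrac12\delta^{8/25}>2\delta .$$

Let $r<([u]^2-\tau\|u\|^2)/N$ and $E=\{\mathcal E^\tau(\hat f,f_u)\le r\}$. Adding (9) for $u$ and $-u$ shows that $\mathcal E^\tau(\hat f,f_{-u})>r$ on $E$. So $\mathcal E^\tau>r$ has probability greater than $\delta$ under one of the two densities. $\square$

For a model $S$, let $V_D$ be the double sum in (3) restricted to $e_i,e_j\in\mathcal P_D$. It increases to $V(S)$ with $D$, and equals $V(S)$ if $S\subset\mathcal P_D$.

**Lemma 2.** *Let $0<a\le1/2$ and $N\ge(D+1)^2\Lambda_D\dim S$. There are finitely many $v_k\in\mathcal P_D$ with the following property. If the $t_k$ are i.i.d., symmetric and bounded by 1, then $u=\sum_kt_kv_k$ satisfies (8), and*

$$\mathbb E\|Pu\|^2=aV_D\,\mathbb Et_1^2,\qquad\mathbb E\|\bar u\|^2\le a^2V_D .$$

**Proof.** Let $\Pi_D$ be the operator on $\mathcal P_D$ with matrix $P_{ij}/(h_i+h_j)$. It is the integral of the compressions of $e^{-tH}Pe^{-tH}$ to $\mathcal P_D$, so it is positive semidefinite. From its matrix,

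$$\operatorname{tr}(P\Pi_D)=V_D,\qquad\operatorname{tr}(\Pi_DH\Pi_D)=V_D/2,\qquad\operatorname{tr}\Pi_D\le\tfrac12\Lambda_D\dim S .$$

Write $a\Pi_D=\sum_kv_k\otimes v_k$ with orthogonal $v_k$. Then $\|u\|^2\le a\operatorname{tr}\Pi_D$, and (2) gives (8). The formula for $\mathbb E\|Pu\|^2$ follows from the first trace.

Fix $k$, and condition on $|t_k|$ and on all the other $t_j$. Let $p_\pm$ be the densities of $Z$ for the two signs of $t_k$. The conditional second moment of the posterior mean of this sign is

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le N\cdot\frac{\|2Av_k/\sqrt N\|^2}{2}=2\|Av_k\|^2 .$$

Here we used the subadditivity of the squared Hellinger distance and $Af_u\ge1/2$. By Jensen's inequality, $\mathbb E[\mathbb E(t_k\mid Z)^2]\le2\|Av_k\|^2$. Orthogonality now gives

$$\mathbb E\|\bar u\|^2\le2\sum_k\|v_k\|^2\|Av_k\|^2=2a^2\operatorname{tr}(\Pi_DH\Pi_D)=a^2V_D .\qquad\square$$

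### A.3. Proof of Theorem 1

For any admissible $T$,

$$\mathbb E\|\zeta\|^2\le\frac1N\int\|T(\cdot,z)\|^2Af(z)\,dz\le\frac{\|f\|_\infty\|T\|_{\rm HS}^2}N. \tag{12}$$

Taking expectations in (4) and using (5) proves (i).

For (ii), apply Lemma 2 with $a=1/2$ and random signs $t_k$. By (11), $NR_N(S)\ge V_D/2-V_D/4$ whenever $N\ge(D+1)^2\Lambda_D\dim S$. This proves the claim for $S\subset\mathcal P_D$. In general, let $N\to\infty$ and then $D\to\infty$. $\square$

### A.4. Proof of Theorem 2

Write $V=V(S)$ and $\sigma=\sigma(S)$.

*Upper bound.* By the Cauchy–Schwarz inequality, $\|Py\|\le\sigma\|Ay\|$ for all $y$, that is, $P\preceq\sigma^2H$. Inserting this, and then $P\preceq I$, in the integral defining $\Pi$ gives

$$\Pi\preceq\tfrac12\sigma^2I,\qquad H^{1/2}\Pi H^{1/2}\preceq\tfrac12I .$$

Thus $\|T_0\|=\|H^{1/2}\Pi\|\le\|H^{1/2}\Pi^{1/2}\|\,\|\Pi^{1/2}\|\le\sigma/2$. Define

$$T=2(I+\Pi/\sigma^2)^{-1}T_0 .$$

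Then $\|T\|\le\sigma$ and $\|T\|_{\rm HS}^2\le2V$.

Given $x\in\mathbb L_2^0$, let $y=(I+\Pi/\sigma^2)^{-1}x$ and $v=\Pi y$. Then $x=y+v/\sigma^2$ and $T^*x=2Av$. The Lyapunov equation gives $2\langle v,Hy\rangle=\|Py\|^2$. Therefore

$$\begin{aligned}\langle TAx,x\rangle=2\langle v,Hx\rangle&=\|Py\|^2+\frac{2\|Av\|^2}{\sigma^2}\\&\ge\|Py\|^2+\frac{\|Pv\|^2}{\sigma^4}+\frac{\|Av\|^2}{\sigma^2}\ \ge\ \frac{\|Px\|^2}2+\frac{\|T^*x\|^2}{4\sigma^2}.\end{aligned}$$

So $T$ is admissible, with $\Phi_T(x)\ge\|T^*x\|^2/(2\sigma^2)$.

Let $p=T^*r_0$, a deterministic element of $\mathcal P_D$. We have $\langle r_0,\zeta\rangle=\nu_N(p)$ and $\|p\|^2\le2\|T^*r\|^2+8\sigma^2\|\zeta\|^2$. Hence (4) yields

$$\mathcal E(\hat f_T,f)\le-\frac{\|p\|^2}{4\sigma^2}-2\nu_N(p)+6\|\zeta\|^2 .$$

Take $z=\log(2/\delta)$, so that $N\ge(D+1)^2z$. Apply (7) to $-p$, and also to $\|\zeta\|=\sup_{\|x\|\le1}\nu_N(T^*x)$. Using (12), with probability at least $1-\delta$,

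$$-\nu_N(p)\le C\|p\|\sqrt{z/N},\qquad\|\zeta\|^2\le C(V+\sigma^2z)/N .$$

Maximizing over $\|p\|$ gives $\mathcal E\le C'(V+\sigma^2z)/N$.

*Lower bound by $\sigma^2$.* Let $S$ be any model, let $g\in S$ be a unit vector, and let $g_D\ne0$ be its projection on $\mathcal P_D$. Let $u$ be the multiple of $H^{-1}g_D$ with $\|Au\|^2=\frac1{25}\log(1/\delta)$. Since $\|u\|^2\le\Lambda_D\|Au\|^2$, condition (8) holds if $N\ge(D+1)^2\Lambda_D\log(1/\delta)$. Lemma 1 gives

$$NR_{N,\delta}(S)\ge\langle u,g\rangle^2=\tfrac1{25}\langle H^{-1}g_D,g_D\rangle\log(1/\delta). \tag{13}$$

*Lower bound by $V$.* We may assume $V_D>0$. Use Lemma 2 with $t_k$ uniform on $[-1,1]$. We need two facts about log-concave laws.

- A real log-concave variable is at most its mean with probability at least $1/e$ [12, Lemma 5.4].
- A nonnegative quadratic polynomial $Q$ of a log-concave vector, with $\mathbb EQ>0$, satisfies $\mathbb P(Q\le\theta\,\mathbb EQ)\le C\sqrt\theta$ for an absolute constant $C$ [4, Theorem 8].

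The likelihood $\prod_i(1+Au(Z_i)/\sqrt N)$ is a product of positive affine functions of $(t_k)$. So the posterior law is log-concave, and so are its linear images. By the first fact, $\langle\hat v,u-\bar u\rangle\le0$ with probability at least $1/e$.

By the second fact, applied to the prior, there is an absolute $\theta\in(0,1)$ such that $\|Pu\|^2\ge\theta aV_D/3$ with probability at least $9/10$. By Markov's inequality, $\|\bar u\|^2\le10a^2V_D$ with probability at least $9/10$.

Choose $a=\theta/60$. By (10), we have $N\mathcal E\ge\theta aV_D/6$ with probability at least $1/e-1/5>1/8$ under the joint law. The same then holds under some $f_u$, so

$$NR_{N,\delta}(S)\ge\theta^2V_D/360. \tag{14}$$

If $S\subset\mathcal P_D$, combine (14) with the supremum of (13) over $g$. For a general model, first let $N\to\infty$ and then $D\to\infty$. $\square$

### A.5. Proofs of Corollary 1 and Proposition 2

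*Corollary 1.* Let $S$ be the span of the dictionary, so that $\mathbb R\varphi_k\subset\Sigma_s\subset S$. Part (ii) follows from (13), and the necessity in (i) follows from Theorem 1(ii).

For the sufficiency, note that $P\preceq C\sum_k\varphi_k\otimes\varphi_k$, with $C$ depending on the dictionary. Hence

$$\|Pe^{-tH}P\|_{\rm HS}\le\operatorname{tr}(Pe^{-tH})\le C\sum_k\langle e^{-tH}\varphi_k,\varphi_k\rangle .$$

If every $V(\varphi_k)$ is finite, the right side is square integrable in $t$, and Theorem 1(i) applies to $S$. $\square$

*Proposition 2(i).* The formula for $\sigma^2$ is immediate. By (3),

$$V(\varphi)\asymp\sum_{j,j'}4^{\nu\min(j,j')}\mu_j\mu_{j'}=\sum_{j,j'}2^{-\nu|j-j'|}(2^{\nu j}\mu_j)(2^{\nu j'}\mu_{j'}).$$

The diagonal terms give the lower bound, and Young's convolution inequality gives the upper bound.

*Proposition 2(ii).* For even $l\ge2$,

$$\int_0^1xP_l(x)\,dx=-\frac{P_l(0)}{(l-1)(l+2)},\qquad P_l(0)^2\asymp1/l .$$

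So the part of $\varphi$ of degree $l$ has squared norm $O(l^{-4})$, and $\mu_j=O(2^{-3j})$. Since $\nu=2$, part (i) gives $V(\varphi)<\infty$. By Theorem 1, $R_N(S)\asymp1/N$.

We now work with functions of $x=x_3$. For these, the measure is $dx/2$ on $[-1,1]$ and $\Delta w=((1-x^2)w')'$. Put $h=N^{-1/5}$.

Choose a smooth $\chi$ with compact support in $(-1,1)$, with $\chi(0)=1$ and $\int\chi=0$. Let $w=h^2\chi(x/h)$ and $v=(I-\Delta)w$. Then $v\in\mathbb L_2^0$, $\|v\|_\infty\le C$ and $\|Av\|^2=\|w\|^2\le C/N$. Integration by parts gives

$$\langle\Delta w,|x|\rangle=w(0)-\int_{-1}^1|x|\,w\,dx,$$

so $\langle v,\varphi\rangle=-2\sqrt3\,h^2+O(h^3)$. Lemma 1 applies to $u=c\sqrt N\,v$ with $c$ small, and gives $R_{N,\delta}(S)\ge c'h^4$ for large $N$.

Conversely, define $\varphi_h$ from $\varphi$ by replacing $|x|$ with $(x^2+h^2)/(2h)$ on $[-h,h]$. This function is $C^{1,1}$, and $\|\varphi_h-\varphi\|_1\le Ch^2$. The function $p=(I-\Delta)\varphi_h$ satisfies $A^*p=\varphi_h$ and $\|p\|^2\le C/h$. Let $\hat\beta=N^{-1}\sum_ip(Z_i)$ and $\hat f=1+\hat\beta\varphi$. Then $\mathcal E=(\hat\beta-\langle f,\varphi\rangle)^2$, whose mean is at most $C(h^4+1/(Nh))$ on $\mathcal F$. Markov's inequality concludes the proof. $\square$

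### A.6. Proof of Theorem 3

Let $U_t$ denote the rotation of angle $t$ about the vertical axis, acting on points and on functions, so that $U_t\psi_x=\psi_{U_tx}$. Then $A=\alpha^{-1}\int_0^\alpha U_t\,dt$. On harmonics of order $m$, it acts by a multiplier of modulus $a_m$, where $a_0=1$ and

$$a_m=\frac{|1-e^{im\alpha}|}{|m|\alpha}\asymp\frac{|m\omega|_{\mathbb Z}}{|m|}\qquad(m\ne0). \tag{15}$$

By Assumption 1, $a_m\ge c/m^2$ for $m\neq0$, so $\Lambda_{2L}\le CL^4$.

Let $F_t$ be the projector onto the part of $\mathcal P_{2L}$ made of the orders with $a_m\le t$. It vanishes for $t<c/L^2$. Put $\mu_x(t)=\|F_t\psi_x\|^2$.

**Lemma 3.** *For all $x$ and $t>0$, we have $\mu_x(t)\le CLt$. If $|x_3|\le1/2$ and $C/L^2\le t\le1/L$, then $\mu_x(t)\ge cLt$.*

**Proof.** The squared norm of the part of $\psi_x$ of order $m$ is

$$p_m=\frac1{2\pi}\int_{-\pi}^\pi\Gamma\big(d(U_tx,x)\big)\cos(mt)\,dt .$$

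The distance $d(U_tx,x)$ is even in $t$ and nondecreasing on $[0,\pi]$. So the total variation of $t\mapsto\Gamma(d(U_tx,x))$ is at most $\int_{-\pi}^\pi|\Gamma'|$. Now $\Gamma$ is an even trigonometric polynomial of degree at most $2L$. Bernstein's inequality for trigonometric polynomials and (6) give $\int|\Gamma'|\le2L\int|\Gamma|\le C$. Hence $p_m\le C/|m|$ for $m\ne0$. Also $p_m=0$ for $|m|>2L$.

The points $m\omega$, $0\le m\le M$, are $c_\omega/M$-separated modulo 1. So at most $2vM/c_\omega$ integers $1\le m\le M$ satisfy $|m\omega|_{\mathbb Z}\le v$. By (15), at most $CtM^2$ orders with $M/2<|m|\le M$ have $a_m\le t$, and they contribute at most $CtM$ to $\mu_x(t)$. Summing over dyadic $M\le4L$ gives the upper bound for $t<1$. It is trivial for $t\ge1$.

Now let $x_3=\cos\theta$ with $|\cos\theta|\le1/2$. We have

$$p_0=Z_L^{-1}\sum_lb(l/L)^2(2l+1)P_l(\cos\theta)^2 .$$

Laplace's formula [20, Theorem 8.21.2] states that, uniformly in such $\theta$,

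$$P_l(\cos\theta)=\sqrt{\frac{2}{\pi l\sin\theta}}\,\cos\Big(\big(l+\tfrac12\big)\theta-\frac\pi4\Big)+O(l^{-3/2}).$$

Since $\cos^2y+\cos^2(y+\theta)\ge1-|\cos\theta|\ge1/2$, pairing consecutive degrees gives $p_0\ge c/L$. Moreover $d(U_tx,x)\ge|t|/2$ for $|t|\le\pi$, so (6) gives $|p_m-p_0|\le Cm^2/L^3$. Therefore $p_m\ge c/(2L)$ for $|m|\le c'L$.

Any $M$ consecutive multiples of $\omega$ are $C/M$-dense modulo 1. Indeed, Dirichlet's theorem gives a reduced fraction $k/q$ with $q\le M$ and $|q\omega-k|\le1/M$, and Assumption 1 forces $q\ge c_\omega M$. The points $j\omega$, $0\le j<q$, lie within $1/M$ of the points $jk/q$, which run through all multiples of $1/q$ modulo 1.

Consequently, for $C'/L\le v\le1$, at least $cvL$ integers $m\in[c'L/2,c'L]$ satisfy $|m\omega|_{\mathbb Z}\le v$. Taking for $v$ a small constant multiple of $tL$ and using (15) gives the lower bound. $\square$

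**Proof of (i).** Since $(a^2+a'^2)^{-1}\asymp\max(a,a')^{-2}$, Fubini's theorem gives

$$\sigma^2(\psi_x)=2\int_0^\infty\mu_x(t)\,\frac{dt}{t^3},\qquad V(\psi_x)\asymp\int_0^\infty\mu_x(t)^2\,\frac{dt}{t^3}.$$

We use Lemma 3, together with $\mu_x\le1$ and $\mu_x(t)=0$ for $t<c/L^2$. This gives $\sigma^2(\psi_x)\le CL^3$ for every $x$. For $|x_3|\le1/2$ it gives $\sigma^2(\psi_x)\asymp L^3$ and $V(\psi_x)\asymp L^2\log L$. Theorems 1 and 2 apply with $D=2L$.

**Upper bounds in (ii).** Let $\tau\le1$ and $t=c_1/(nL)$. Every $g\in\Sigma_{3s}$ has coefficients of $\ell_1$ norm at most $2\sqrt s\,\|g\|$. Lemma 3 therefore gives $\|F_tg\|^2\le4Cc_1(s/n)\|g\|^2$. If $n<L$, then $s/n=\tau$. If $n=L$ and $c_1$ is small, then $F_t=0$. So for $c_1$ small, in both cases,

$$\|F_tg\|^2\le\frac\tau{40}\|g\|^2,\qquad g\in\Sigma_{3s}. \tag{16}$$

Let $B=I-F_t$, and let $Q=AH^{-1}B$ on $\mathcal P_{2L}$, so that $A^*Q=B$ there. Approximate inverse images of the atoms were already used in [17, Section 8]. By Lemma 3,

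$$\|Q\psi_x\|^2\le2\int_t^\infty\mu_x(a)\,\frac{da}{a^3}\le CnL^2. \tag{17}$$

Define $Y\in B\mathcal P_{2L}$ by $\langle Y,p\rangle=N^{-1}\sum_iQp(Z_i)$ for $p\in\mathcal P_{2L}$. With $u=f-1$, we have $\langle Y-Bu,p\rangle=\nu_N(Qp)$.

We use a version for subspaces of Audibert's star algorithm [2]. Let $\mathcal C(g)=\|Y-Bg\|^2$. Let $g_1$ minimize $\mathcal C$ on $\Sigma_s$, and let $J_1$ be its support. Let $\hat g$ minimize $\mathcal C$ among the combinations supported in some $J_1\cup J$ with $|J|\le s$. The estimator is $1+\hat g$.

Let $g^*\in\Sigma_s$ be a best approximation of $u$, with support $J^*$. Let $g'$ minimize $\mathcal C$ among the combinations supported in $J_1\cup J^*$. Then $\mathcal C(\hat g)\le\mathcal C(g')\le\mathcal C(g_1)\le\mathcal C(g^*)$. By Pythagoras' theorem, each of

$$\|B(g^*-g')\|^2,\qquad\|B(g'-g_1)\|^2,\qquad\|B(g_1-\hat g)\|^2$$

is a difference of two of these four values. So $g=\hat g-g^*\in\Sigma_{3s}$ satisfies $\|Bg\|^2\le9(\mathcal C(g^*)-\mathcal C(\hat g))$. With (16), this gives

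$$\|B(\hat g-u)\|^2-\|B(g^*-u)\|^2=\mathcal C(\hat g)-\mathcal C(g^*)+2\nu_N(Qg)\le-\frac{\|g\|^2}{10}+2\nu_N(Qg).$$

We also have

$$\|F_t(\hat g-u)\|^2\le(1+\tau)\|F_t(g^*-u)\|^2+\frac{\|g\|^2}{20}.$$

For $\tau>0$ this follows from (16) and $(y+z)^2\le(1+\tau)y^2+(1+1/\tau)z^2$. For $\tau=0$ it holds because $F_t=0$. Adding the two inequalities,

$$\mathcal E^\tau\le-\frac{\|g\|^2}{20}+4\sqrt s\,\|g\|\max_{x\in\mathcal X}|\nu_N(Q\psi_x)|\le80\,s\max_{x\in\mathcal X}\nu_N(Q\psi_x)^2 .$$

By (7), (17) and a union bound, the right side is at most $CsnL^2\log K/N$ with probability at least $1-\delta$. Integrating the same tail bound gives this order in expectation.

**Lower bounds in (ii).** We build functions that are nearly invariant under $U_\alpha$ and are correlated with about $s$ atoms.

Let $\beta=C_1/L$, where $C_1\ge1$ is a large constant, and let $c_2=\min(1,\pi c_\omega/(4C_1))$. Let $q$ be an integer with $1\le q\le c_2L$. For $|x_3|\le1/2$, put $x^{(k)}=U_{k\alpha}x$ and

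$$w_k=\Big(1-\frac{|k|}{2q}\Big)_+,\qquad z_x=\sum_kw_k\psi_{x^{(k)}},\qquad u_x=z_x-U_\beta z_x .$$

By Assumption 1, the longitudes of the $x^{(k)}$, $|k|\le2q$, are $2\beta$-separated. Hence the points $x^{(k)}$ and $U_\beta x^{(k)}$ have $\beta$-separated longitudes, and they lie on one parallel.

Let $y$ be within $1/(4L)$ of one of these points. The $j$th neighbor of that point on either side is at distance at least $j\beta/4$ from $y$. By (6), we can fix $C_1$ so that the sum of $|\Gamma(d(y,\cdot))|$ over all the other points is at most $1/8$.

In particular, the Gram matrix of the needlets at these points has norm at most $9/8$. So $\|u_x\|^2\le Cq$, and

$$\|(I-U_\alpha)z_x\|^2\le\tfrac98\sum_k(w_k-w_{k-1})^2\le C/q .$$

By (15), $a_m|1-e^{im\beta}|\le(\beta/\alpha)|1-e^{im\alpha}|$ for every $m$. We conclude that

$$\|u_x\|^2\le C_2q,\qquad\|Au_x\|^2\le\frac{C_2}{qL^2}. \tag{18}$$

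Since $\Gamma(0)=1$ and $|\Gamma'|\le2L$, we have $\Gamma\ge1/2$ on $[0,1/(4L)]$. So if $1\le k\le q$ and $d(y,x^{(k)})\le1/(4L)$, then $\langle u_x,\psi_y\rangle\ge1/4-1/8=1/8$.

Now draw $x$ uniformly from the band $|x_3|\le1/2$. Each $x^{(k)}$ is uniform on the band. As $\mathcal X$ is a maximal separated set, $x^{(k)}$ lies within $1/(4L)$ of a point of $\mathcal X$ with probability at least a constant $c>0$. Different values of $k$ give different points of $\mathcal X$.

Let $J$ be the set of points obtained from $1\le k\le\min(s,q)$. The Gram matrix of the dictionary has norm at most $5/4$, so

$$[u_x]^2\ge\tfrac45\sum_{y\in J}\langle u_x,\psi_y\rangle^2\ge|J|/80 .$$

Choose $q=\lfloor\min(c_2L,\tau_0s/\tau)\rfloor$, so that $q\asymp n$. For $\tau\le\tau_0$, $s\le L$ and $L$ large, we have $q\ge1$ and $\min(s,q)\ge c_2s/2$. Hence $\mathbb E[u_x]^2\ge2c_3s$, where $c_3>0$ does not depend on $\tau_0$. By (18), $\tau\|u_x\|^2\le C_2\tau_0s$. With $\tau_0=\min(1,c_3/C_2)$, we obtain

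$$\mathbb E\big([u_x]^2-\tau\|u_x\|^2\big)\ge c_3s. \tag{19}$$

For $0<\ell\le C\log K$, put $a^2=\ell qL^2/C_2$. By (18) and (2),

$$\|A(au_x)\|^2\le\ell,\qquad\|au_x\|_\infty^2\le CL^6\log K .$$

So $au_x$ satisfies (8) if $C_0$ is large.

*Deviation.* Take $\ell=\frac1{25}\log(1/\delta)$, and choose $x$ for which the integrand in (19) is at least $c_3s$. Lemma 1 gives $NR^\tau_{N,\delta}(\Sigma_s)\ge c_3sa^2\asymp snL^2\log K$.

*Expectation.* Let $u$ equal $0$, $au_x$ or $-au_x$ with probabilities $1/2$, $1/4$ and $1/4$, where $x$ is uniform on the band. Let $\mathcal L_u=\prod_i(1+Au(Z_i)/\sqrt N)$ be the likelihood ratio with respect to the uniform law.

The prior mean of $\mathcal L_u$ is at least $1/2$. Writing $\mathbb E_0$ for the expectation under the uniform law, and $u'$ for an independent copy of $u$,

$$\mathbb E\|\bar u\|^2=\mathbb E_0\frac{\|\mathbb E_u(u\mathcal L_u)\|^2}{\mathbb E_u\mathcal L_u}\le2\,\mathbb E\Big[\langle u,u'\rangle\Big(1+\frac{\langle Au,Au'\rangle}N\Big)^N\Big].$$

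The prior is symmetric, so only the odd part of $y\mapsto(1+y/N)^N$ contributes. Its modulus is at most $\sinh\ell$ for $|y|\le\ell$.

The function $u_x$ is a combination of at most $8q$ needlets, with coefficients bounded by 1 and centers uniform on the band. By (6), for independent $x$ and $x'$,

$$\mathbb E|\langle u_x,u_{x'}\rangle|\le Cq^2/L^2\le C .$$

Thus $\mathbb E\|\bar u\|^2\le C_3a^2\sinh\ell$. Choose $\ell$ so that $C_3\sinh\ell=c_3s/4$, which gives $\ell\asymp\log(2+s)$. By (11) and (19),

$$NR_N^\tau(\Sigma_s)\ge\tfrac12c_3sa^2-\tfrac14c_3sa^2\asymp snL^2\log(2+s).\qquad\square$$
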